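# Differentially Private k-PCA from Any Stochastic ePCA Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic ePCA oracle receives a batch of random matrices with expectation $\Sigma\in\mathbb R^{d\times d}$ and a projection $P$, and returns a vector that captures a $1-\zeta^2$ fraction of the top eigenvalue of $P\Sigma P$. Deflation turns $k$ calls into a $k$-dimensional subspace of the same accuracy, and is private if the oracle is. We ask what can be done when the oracle is not private and cannot be modified. We give a single-pass algorithm that is $(\varepsilon,\delta)$-differentially private for every oracle and every input. It makes $\tilde O(d\sqrt k/\varepsilon)$ calls, and its expected relative energy loss is at most $1.01\,\zeta^2$ for any sufficiently reliable oracle. It needs no eigengap, tail bound or noise estimate. We also show that $\Omega(d\sqrt k/\varepsilon)$ batches are necessary under the same hypothesis on the oracle, even if a large constant factor may be lost in accuracy.

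## 1 Introduction

In stochastic $k$-PCA we observe independent matrices with a common expectation $\Sigma\succeq0$, and seek a $k$-dimensional subspace that retains as much of the energy of $\Sigma$ as possible. Jambulapati et al. [2024] showed that deflation reduces this objective to the case $k=1$ without loss. Düngler and Sanyal [2025] carried the reduction over to random inputs by introducing the *stochastic ePCA oracle*.

Their accuracy argument treats the oracle as a black box, but their privacy argument does not. Following Liu et al. [2022], they open up Oja's algorithm, estimate the spread of its updates, and add noise at that scale. This requires an eigengap and exponential-type tails. So does the block algorithm of Düngler and Sanyal [2026], which has the optimal dependence on $k$. The gap-free algorithms of Gu et al. [2026] and Ene and Nguyen [2026] also modify particular iterations, and are analysed for sub-Gaussian or Gaussian vectors. We ask whether privacy, like deflation, can be obtained from the oracle's guarantee alone.

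The usual tool for privatizing a black box is sample-and-aggregate [Nissim et al., 2007]. Its versions for subspaces [Singhal and Steinke, 2021, Tsfadia, 2024] use a spectral gap to make the answers on different batches cluster. The answers of an ePCA oracle need not cluster.

**Example 1.1.** *Let $\Sigma$ be a projection of rank $d/2$ and let $e$ be a unit vector in its kernel. An oracle of accuracy $\zeta$ may answer $v=\sqrt{1-\zeta^2}\,g+\zeta e$, where $g$ is a uniform unit vector in the range of $\Sigma$. For small $\zeta$, two answers are nearly orthogonal. Their mean points along $e$, which has no energy. So does the top eigenvector of $\mathbb E[vv^\top]$ once $\zeta^2>2/d$. Moreover, isotropic privacy noise of fixed size causes a loss that does not vanish with $\zeta$.*

**Our Contribution** *We show that any stochastic ePCA oracle yields a private $k$-PCA algorithm with almost the same energy guarantee, and we determine the cost of this conversion to be $\tilde\Theta(d\sqrt k/\varepsilon)$ calls.*

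Our lower bound for $k=1$ is $\Omega(d/\varepsilon)$, so privatizing each deflation step separately costs order $kd/\varepsilon$ calls. To save a factor $\sqrt k$, we pool the answers from all steps in one hidden matrix, draw the outputs from it, and deflate the pool by Schur complements. The main technical point is that a Schur complement removes part of each individual's influence on the pool, and the part removed pays for the privacy cost of the vector just released.

Several ingredients come from earlier work. Leverage scores were used to stabilize covariance estimates by Brown et al. [2023] and Kuditipudi et al. [2023]. Our online weights resemble those of He et al. [2022], and we count them by the determinant argument used for online leverage scores by Cohen et al. [2016]. Privacy through Gaussian sampling appears in Blocki et al. [2012] and Alabi et al. [2023]. Our lower bound is a score attack [Cai et al., 2023]; Cai et al. [2024] prove related lower bounds for spiked covariances.

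## 2 Problem formulation and Main Theorem

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$, let $1\le k<d$, and write $\|\Sigma\|_k=\lambda_1+\dots+\lambda_k$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. For $U\in\mathbb R^{d\times k}$ with orthonormal columns, put
$$\operatorname{loss}(U)=1-\langle UU^\top,\Sigma\rangle/\|\Sigma\|_k .$$
Thus $U$ is $\zeta$-useful in the sense of Düngler and Sanyal [2025] exactly when $\operatorname{loss}(U)\le\zeta^2$. The input is a sequence of $m$ batches of matrices.

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for every event $E$ and all inputs $\mathcal D,\mathcal D'$ that differ in one batch.

In particular, this protects the replacement of one matrix.

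**Definition 2.** An *oracle* is a possibly randomized map from a batch and a nonzero orthogonal projection $P$ to a unit vector $v\in\operatorname{Im}P$. For $\zeta\in[0,1]$, it is *$(\zeta,\beta)$-accurate at $P$* if, on a random batch,
$$\Pr\big[v^\top\Sigma v\ge(1-\zeta^2)\lambda_1(P\Sigma P)\big]\ge1-\beta .$$

Non-private deflation needs accuracy at projections of rank greater than $d-k$. We need the same.

**Theorem 2.1 (Main Theorem).** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $\alpha,\eta\in(0,1/20]$. Algorithm 1 reads at most*
$$m=O\!\left(\frac{d\sqrt k}{\alpha^2\varepsilon}\,\log^2\!\Big(\frac d{\alpha\eta}\Big)\log\frac1\delta\right)$$
*batches, each through a single oracle call. It is $(\varepsilon,\delta)$-DP for every oracle. If the batches are i.i.d. and the oracle is $(\zeta,\beta)$-accurate at every projection of rank greater than $d-k$, then*
$$\mathbb E[\operatorname{loss}(U)]\le(1+20\alpha)\zeta^2+3\eta+6k\beta .$$

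The algorithm is not given $\zeta$, and $\eta$ enters the cost only logarithmically. Markov's inequality converts the bound into usefulness with probability $0.99$. Lemma A.4 makes $\beta$ negligible for oracles that succeed with constant probability at every projection.

**Theorem 2.2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $4\mid d$, $L\ge1$, $0<\zeta^2\le1/(16L)$, $\varepsilon\le1$, $\delta\le\varepsilon^2/d^2$ and $\beta=3e^{-cd/L}$. In each setting below there is a family of distributions, with one matrix per batch, such that achieving $(\varepsilon,\delta)$-DP and $\mathbb E[\operatorname{loss}(U)]\le L\zeta^2$ throughout the family requires*
$$m\ge \frac{c\,d\sqrt k}{L\,\varepsilon}.$$

*(a) Here $k\le cd/L$. The family has an oracle that is $(\zeta,\beta)$-accurate at every projection of rank greater than $d-k$. The bound holds for all algorithms, including those that read the matrices directly.*

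*(b) Here $k\le d/2$. The family has an oracle that is $(\zeta,\beta)$-accurate at every projection. The bound holds for algorithms that access the batches in order, each through one call, with adaptively chosen projections of rank at least $d/2$.*

Algorithm 1 belongs to both classes. For constant $\alpha$, its cost is therefore optimal in $d$, $k$ and $\varepsilon$ up to logarithmic factors. We leave open whether low-rank queries or repeated calls can do better when the oracle is accurate at every projection.

**Corollary 2.1.1 (No eigengap, no tail parameter).** *Let $A_1,\dots,A_n$ be i.i.d. with mean $\Sigma$ and $\lambda_k>0$. Suppose $\|A_i-\Sigma\|\le\lambda_1M$, and that $\mathbb E[(A_i-\Sigma)(A_i-\Sigma)^\top]$ and $\mathbb E[(A_i-\Sigma)^\top(A_i-\Sigma)]$ have norm at most $\lambda_1^2V$. Take $\alpha=1/20$. If $n\ge m$, there is an $(\varepsilon,\delta)$-DP algorithm with*
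$$\mathbb E[\operatorname{loss}(U)]\le\tilde O\left(\frac{\lambda_1}{\lambda_k}\left(\sqrt{\frac{Vd\sqrt k}{\varepsilon n}}+\frac{Md\sqrt k}{\varepsilon n}\right)\right)+9\eta ,$$
*where $\tilde O$ hides logarithms of $d$, $1/\eta$ and $1/\delta$.*

*Proof.* Use batches of size $n_0=\lfloor n/m\rfloor$ and put $\beta=\eta/k$. Let the oracle maximize $v^\top\bar Av$ over unit $v\in\operatorname{Im}P$, where $\bar A$ is the batch mean. By the matrix Bernstein inequality [Tropp, 2012], with probability $1-\beta$,
$$\|\bar A-\Sigma\|\le\xi=O\big(\lambda_1\sqrt{V\log(d/\beta)/n_0}+\lambda_1M\log(d/\beta)/n_0\big).$$
Since $\lambda_1(P\Sigma P)\ge\lambda_k$ when $\operatorname{rank}P>d-k$, Theorem 2.1 applies with $\zeta^2=\min\{1,2\xi/\lambda_k\}$. □

Apart from $\eta$, the error vanishes with the randomness of the data already at $n=\tilde O(d\sqrt k/\varepsilon)$. The guarantee for adaptive Oja in Düngler and Sanyal [2026] requires a gap and $n\gtrsim dk^{3/2}/\varepsilon$. Under their stronger assumptions, their error decays faster in $n$.

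## 3 Algorithm and Proof Sketch

The pool $S$ is positive definite on $\operatorname{Im}P$ and zero on its complement. Inverses and determinants are taken on $\operatorname{Im}P$. For unit vectors $v,u\in\operatorname{Im}P$, define
$$S\oplus v=S+\min\Big\{1,\frac{\tau}{v^\top S^{-1}v}\Big\}vv^\top,\qquad S/u=S-\frac{Suu^\top S}{u^\top Su}.$$
An insertion is *capped* if its weight is less than $1$.

For $C\succ0$, let $\operatorname{Scr}(C)$ be the law of $g/\|g\|$, where $g$ has density $\|g\|^2/\operatorname{Tr}C$ with respect to $\mathcal N(0,C)$. This is the real version of the Scrooge distribution of Jozsa et al. [1994]. By definition,
$$\mathbb E_{u\sim\operatorname{Scr}(C)}[uu^\top]=C/\operatorname{Tr}C. \tag{1}$$
To sample $g$, choose an eigenvector of $C$ with probability proportional to its eigenvalue, and replace the corresponding standard Gaussian coordinate by a randomly signed $\chi_3$ variable.

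With a sufficiently small absolute constant $c_0$, set
$$\Lambda=\log\frac d{\alpha\eta},\qquad \tau=\frac{c_0\alpha^2\varepsilon}{\sqrt k\,\Lambda\log(1/\delta)},\qquad h=\Big\lceil\frac{\alpha d\Lambda}{k\tau}\Big\rceil,\qquad b=\frac h\alpha,\qquad m=\lfloor4kb\rfloor,$$
$$\rho=\frac{\eta b}d,\qquad N=\frac{kb}\alpha,\qquad\theta=\frac{\alpha b}4,\qquad q=1+\Big\lceil\frac{2\Lambda}\alpha\Big\rceil,\qquad C(S)=\frac SN+\frac{S^q}{\theta^q+\operatorname{Tr}S^q}.$$
To *measure* $S$ is to draw $\hat s=e^{\xi}\|S\|$ and $\hat t=e^{-\xi'}\operatorname{Tr}S$, with fresh independent $\xi,\xi'\sim\mathcal N(\alpha/4,\ \alpha^2/(64\Lambda))$.

**Algorithm 1** PooledDeflation

Start with $P=I$, $S=\rho I$ and $r=k$. The subroutine Release$(C,p)$ replaces $p$ by $\min\{p,r\}$, draws $u\sim\operatorname{Scr}(C)$, records $(u,p)$, and sets $S\leftarrow S/u$, $P\leftarrow P-uu^\top$, $r\leftarrow r-p$.

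1. **Phase 1.** While $r>0$, measure $S$.
   - If $\hat t\ge rb$, go to Phase 2.
   - Otherwise, if $\hat s>b-h$, run Release$(C(S),1)$.
   - Otherwise, call the oracle with $P$ on each of the next $h$ batches, setting $S\leftarrow S\oplus v$ after each answer $v$.
2. **Phase 2.** While $r>0$, measure $S$. If $\hat s<h$, go to Phase 3. Otherwise run Release$(C(S),\min\{1,\hat s/b\})$.
3. **Phase 3.** While $r>0$, run Release$(S,1)$.
4. **Rounding.** Partition $[0,k)$ into consecutive intervals with the recorded lengths $p_i$. Draw $x$ uniformly from $[0,1)$ and return the vectors $u_i$ whose intervals meet $x+\mathbb Z$.

Abort and return a fixed $U$ if more than $m$ calls or $T=\lceil6k/\alpha\rceil$ loop iterations would be needed, or if $P=0$ while $r>0$.

The recorded vectors are orthonormal. The last step is systematic sampling [Madow, 1949]: it selects exactly $k$ of them, and selects $u_i$ with probability $p_i$. The algorithm needs $O(d^2)$ arithmetic operations per call and one eigendecomposition per loop iteration.

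For utility, think of $S/b$ as a fractional subspace assembled from accurate answers. When an eigenvalue of $S$ reaches $b$, the pool holds one full direction, and the term $S^q$ extracts it. When the pool holds enough mass for all remaining directions, Phases 2 and 3 convert that mass into outputs. Each output is charged to the loss that it removes from the pool. Almost all the mass is used, so almost no accuracy is lost (Appendix B).

For privacy, one batch changes $\log\det S$ by at most $\tau$, and later insertions cannot enlarge this difference. The term $S/N$ masks the extracted direction with noise shaped like the answers themselves. For constant $\alpha$, one release can still have sensitivity of order $\tau\sqrt k$, so ordinary composition would give $\tau k$. But a release is that sensitive only if it removes, in expectation, a constant multiple of $\tau$ from the difference in $\log\det S$. The squared sensitivities therefore sum to $\tilde O(k\tau^2)$ (Appendix C).

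# Appendix

## A Mathematical Preliminaries

For $0\prec S\preceq S'$ on a common subspace, let $\operatorname{gap}(S,S')=\log\det S'-\log\det S\ge0$.

**Lemma A.1 (Stability of the pool).** *Let $0\prec S\preceq S'$.*

1. *$\operatorname{gap}(S,S\oplus v)\le\log(1+\tau)$, with equality for a capped insertion.*
2. *$S\oplus v\preceq S'\oplus v$ and $\operatorname{gap}(S\oplus v,S'\oplus v)\le\operatorname{gap}(S,S')$.*
3. *On $u^\perp$ we have $0\prec S/u\preceq S'/u$ and $\det(S/u)=\det S/(u^\top Su)$. Hence the gap drops by $\log(u^\top S'u/u^\top Su)$.*
4. *If $\operatorname{gap}(S,S')\le\log(1+\tau)$, then $\operatorname{Tr}(S^{-1}(S'-S))\le\tau$ and $S'\preceq(1+\tau)S$.*

*Proof.* By the matrix determinant lemma, an insertion raises $\log\det S$ by $\log(1+\min\{\tau,v^\top S^{-1}v\})$, which gives part 1. Since $v^\top S'^{-1}v\le v^\top S^{-1}v$, the larger matrix receives at least as much weight and gains at most as much log-determinant. This gives part 2.

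In an orthonormal basis beginning with $u$, the matrix $S/u$ is the Schur complement of the first entry. This gives the determinant formula, and $x^\top(S/u)x=\min_t(x+tu)^\top S(x+tu)$ gives positivity and monotonicity.

For part 4, apply $1+\operatorname{Tr}\Delta\le\det(I+\Delta)$ to $\Delta=S^{-1/2}(S'-S)S^{-1/2}\succeq0$. □

**Lemma A.2 (Comparing two draws).** *Let $f=\|C^{-1/2}(C'-C)C^{-1/2}\|_F$ and $\nu\ge1$, with $\nu f$ below a small absolute constant. Let $\ell$ be the log-likelihood ratio of $\operatorname{Scr}(C)$ to $\operatorname{Scr}(C')$. Then $\mathbb E_{\operatorname{Scr}(C)}e^{\nu\ell}\le e^{O(\nu^2f^2)}$. The same holds with $C$ and $C'$ exchanged.*

*Proof.* By data processing for Rényi divergence, we may take $\ell$ to be the log-likelihood ratio of the unnormalized vector $g$. The factors $\|g\|^2$ cancel, so $\ell$ is a constant plus
$$Y=\tfrac12(x^\top Bx-\operatorname{Tr}B),\qquad x=C^{-1/2}g,\quad B=C^{1/2}C'^{-1}C^{1/2}-I,\quad\|B\|_F\le2f.$$
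For $g\sim\mathcal N(0,C)$ we have $\mathbb Ee^{tY}\le e^{t^2\|B\|_F^2/2}$ whenever $|t|\,\|B\|\le1/2$. We also have $\mathbb E\|g\|^4\le3(\operatorname{Tr}C)^2$. By Cauchy–Schwarz, $\mathbb Ee^{|Y|/(8f)}\le3$ under the tilted law of $g$.

Thus $Y$ has sub-exponential norm $O(f)$ under that law. It follows that $\mathbb Ee^{t(\ell-\mathbb E\ell)}\le e^{O(t^2f^2)}$ whenever $|t|f$ is small [Vershynin, 2018, Section 2.7]. Taking $t=-1$ and using $\mathbb Ee^{-\ell}=1$ gives $\mathbb E\ell=O(f^2)$. Now take $t=\nu$. Exchanging $C$ and $C'$ at most doubles $f$. □

We next describe the spectrum of $C(S)$. Let $s_i$ be the eigenvalues of $S$, and put
$$K=N/\theta=4k/\alpha^2,\qquad Z=\theta^q+\operatorname{Tr}S^q,\qquad\pi_i=s_i^q/Z,\qquad y_i=N\pi_i/s_i.$$
The eigenvalues of $C(S)$ are $c_i=s_i(1+y_i)/N$. Call $i$ *high* if $s_i\ge(1-\alpha)s_*$, where $s_*=\max\{\|S\|,\theta\}$, and *low* otherwise.

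**Lemma A.3.** *For low $i$, both $y_i$ and $K\pi_i$ are at most $1/d$. For high $i$, we have $y_i\le2K\pi_i$.*

*Proof.* Since $Z\ge s_*^q$, both quantities for low $i$ are at most $K(1-\alpha)^{q-1}\le Ke^{-2\Lambda}\le1/d$. For high $i$, use $s_i\ge\theta/2$. □

**Lemma A.4 (Confidence).** *An oracle that is $(\zeta,1/3)$-accurate at every projection, with $\zeta\le1/3$, yields a $(3\zeta,\beta)$-accurate oracle using $O(\log^3(2/\beta))$ calls on fresh batches.*

*Proof.* Take an odd $t=O(\log(2/\beta))$ and obtain $t$ candidates at $P$. For each pair, call the oracle $t$ times on the plane they span. Each answer votes for the candidate closer to it in the sine metric on lines, and the majority decides the pair. Decide parallel pairs arbitrarily. Return a candidate that wins at least $(t-1)/2$ pairs.

By Hoeffding's inequality, with probability $1-\beta$ every group of $t$ calls has an accurate majority. Assume this, and write $e(v)=1-v^\top\Sigma v/\lambda_1(P\Sigma P)$; there is nothing to prove if the denominator is zero.

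On a plane inside $\operatorname{Im}P$ we have $e(v)=e_0+\gamma^2\sin^2(v,v_0)$ with $e_0,\gamma\ge0$. An accurate answer $z$ satisfies $\gamma\sin(z,v_0)\le\zeta$. If $a$ beats $a'$, some accurate answer voted for $a$. The triangle inequality then gives $\gamma\sin(a,v_0)\le\gamma\sin(a',v_0)+2\zeta$, and so $\sqrt{e(a)}\le\sqrt{e(a')}+2\zeta$. The winner and the candidates it beats form a majority, so one of them has $e\le\zeta^2$. □

## B Proof of Main Theorem: Utility

Draw the $2T$ measurement noises in advance. They all lie in $[0,\alpha/2]$ except with probability $4Te^{-2\Lambda}\le\eta$. Condition on any such values. The batches and the remaining randomness keep their distribution, and
$$\|S\|\le\hat s\le(1+\alpha)\|S\|,\qquad \hat t\le\operatorname{Tr}S\le(1+\alpha)\hat t.$$
Let $S_i$ be the pool just before release $i$, and let $R_i=S_i-S_i/u_i\succeq0$. Then $\operatorname{Tr}R_i\le\|S_i\|$. At any time let $W=\operatorname{Tr}S+\sum_i\operatorname{Tr}R_i$, summing over past releases. This equals $\rho d$ plus the total inserted weight.

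**Lemma B.1.** *At all times $\|S\|\le b$ and $W\le(1+2\alpha)kb$. If Phase 3 begins with $r=r_0$, then $\operatorname{Tr}S\ge(1-\alpha)r_0b$ before each of its releases. The algorithm does not abort.*

*Proof.* Consider the run without the limits $m$ and $T$. A block of calls starts with $\|S\|\le b-h$ and adds trace at most $h$, so $\|S\|\le b$. It also starts with $\operatorname{Tr}S\le(1+\alpha)rb$, after $k-r$ releases. Hence it ends with $W\le(k-r)b+(1+\alpha)rb+h\le(1+2\alpha)kb$.

Phase 2 begins with $\operatorname{Tr}S\ge rb$. This persists, because each release has $pb\ge\|S\|$ unless it sets $r=0$. Phase 3 begins with $\|S\|<\alpha b$, and each of its releases is preceded by fewer than $r_0$ others from that phase. This gives the trace bound. In particular $P\ne0$ while $r>0$ in Phases 2 and 3, and this is clear in Phase 1.

There are at most $W\le2kb$ uncapped insertions. To count capped ones, follow $\log\det(S/\rho)$. It starts at $0$ and never exceeds $\operatorname{rank}(P)\log(b/\rho)$. A release lowers it by at most $\log(b/\rho)$ and lowers the rank by one. Its total increase is therefore at most $d\log(b/\rho)\le d\Lambda$. By Lemma A.1, at most $2d\Lambda/\tau\le2kb$ insertions are capped.

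Thus there are at most $m$ calls, in at most $4k/\alpha$ blocks. Every release but the last has weight at least $\alpha$, so there are at most $5k/\alpha+3\le T$ iterations. □

During Phase 1 let $\mu=\lambda_1(P\Sigma P)$, and freeze $\mu$ when that phase ends. Then $\mu$ never increases, and $Q=\mu I-\Sigma$ is always positive semidefinite on $\operatorname{Im}P$. Write $\mu_i,Q_i$ for the values just before release $i$, and set
$$\mathcal M=\sum_ip_i\mu_i,\qquad\mathcal L=\sum_ip_i\,u_i^\top Q_iu_i .$$
The rounding step gives $\mathbb E\langle UU^\top,\Sigma\rangle=\mathbb E\mathcal M-\mathbb E\mathcal L$.

Suppose Phase 1 makes $j$ releases. By interlacing, $\mu_i\ge\lambda_i$ for $i\le j$, and the frozen value of $\mu$ is at least $\lambda_{j+1}$. The later weights sum to $k-j$, so
$$\mathcal M\ge\|\Sigma\|_k. \tag{2}$$
Let $X=\lambda_1\cdot(\rho d+\text{the number of inaccurate answers})$. Each call uses a fresh batch and a projection of rank greater than $d-k$, so $\mathbb EX\le b\lambda_1(\eta+4k\beta)$.

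**Lemma B.2 (Loss held by the pool).** *At any time after Phase 1, summing over past releases,*
$$\sum_i\langle Q_i,R_i\rangle+\langle Q,S\rangle\le(1+2\alpha)b\,\zeta^2\mathcal M+X. \tag{3}$$
*Summing over all releases,*
$$\sum_ip_i\langle Q_i,S_i\rangle\le3kb\,\zeta^2\mathcal M+kX. \tag{4}$$

*Proof.* Follow the quantity
$$\sum_i\big\langle(1-\zeta^2)\mu_iI-\Sigma,\,R_i\big\rangle+\big\langle(1-\zeta^2)\mu I-\Sigma,\,S\big\rangle.$$
It starts at most at $\rho d\lambda_1$. An accurate answer does not increase it, and an inaccurate one adds at most $\lambda_1$. A release moves $R_i$ from the second term to the first. A decrease of $\mu$ does not increase it. So it is always at most $X$, which means
$$\sum_i\langle Q_i,R_i\rangle+\langle Q,S\rangle\le\zeta^2\Big(\mu W+\sum_i(\mu_i-\mu)\operatorname{Tr}R_i\Big)+X.$$
Only releases from Phase 1 can have $\mu_i>\mu$, and they have $p_i=1$. By Lemma B.1, the bracket is at most
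$$(1+2\alpha)kb\mu+b\sum_ip_i(\mu_i-\mu).$$
After Phase 1 we have $\mathcal M=k\mu+\sum_ip_i(\mu_i-\mu)$, which proves (3).

At any time the bracket is at most $2kb\mu+b\mathcal M$, and every $\langle Q_i,R_i\rangle$ is nonnegative. Hence $\langle Q_i,S_i\rangle\le\zeta^2(2kb\mu_i+b\mathcal M)+X$. Multiplying by $p_i$ and summing proves (4). □

**Lemma B.3 (One release).** *For a release in Phase 1 or 2, conditionally on the past,*
$$p\,\mathbb E[uu^\top]\preceq\frac{4p}N\,S+\frac{1+5\alpha}b\,\mathbb E[R].$$

*Proof.* Write $s=\|S\|$ and $C=C(S)$. The release rules give $\hat s\ge\alpha b$ and $\hat s\ge(1-\alpha)pb$. Hence $s\ge2\theta$, $\operatorname{Tr}C\ge1/2$, and $p/s\le(1+\alpha)/((1-\alpha)b)$.

Low indices have $c_i\le2s_i/N$ by Lemma A.3, and high indices have $s_i\ge(1-\alpha)s$. Therefore
$$C\preceq\frac{2S}N+\frac{SCS}{(1-\alpha)^2s^2}.$$
Since $u^\top Su\le s$, equation (1) gives $\mathbb E[R]\succeq SCS/(s\operatorname{Tr}C)$. Multiply the display by $p/\operatorname{Tr}C$ and use $(1+\alpha)/(1-\alpha)^3\le1+5\alpha$. □

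Let $\Phi$ be the value of $\langle Q,S\rangle$ when Phase 3 begins, or at the end of the run if that phase has no releases. The pool only decreases in Phase 3. By (1) and Lemma B.1, each release there has conditional expected loss $\mathbb E[u^\top Qu]\le\Phi/((1-\alpha)r_0b)$, and the weights sum to $r_0$. Combining this with Lemmas B.3 and B.2,
$$\begin{aligned}\mathbb E\mathcal L&\le\frac{4\alpha}{kb}\,\mathbb E\sum_ip_i\langle Q_i,S_i\rangle+\frac{1+5\alpha}b\,\mathbb E\Big[\sum_{i\text{ in Phases 1, 2}}\langle Q_i,R_i\rangle+\Phi\Big]\\&\le(1+20\alpha)\zeta^2\,\mathbb E\mathcal M+\tfrac32\lambda_1(\eta+4k\beta).\end{aligned}$$
The theorem is trivial if $(1+20\alpha)\zeta^2>1$. Otherwise (2) gives $\mathbb E[\operatorname{loss}(U)]\le(1+20\alpha)\zeta^2+\frac32\eta+6k\beta$. Removing the conditioning adds at most $\eta$. Finally, $m\le8d\Lambda/\tau$, which is the stated number of calls. □

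## C Proof of Main Theorem: Privacy

We no longer condition on the measurement noise. The next lemma bounds the sensitivity of a release by the expected drop in the gap.

**Lemma C.1.** *Let $0\prec S\preceq S'$ and $D=S'-S$. Suppose $\operatorname{Tr}(S^{-1}D)\le\tau$, $\operatorname{Tr}S'\le N$ and $q\tau\sqrt K\le1/12$. Let*
$$G=\mathbb E\log\frac{u^\top S'u}{u^\top Su},$$
*where $u$ is drawn from either $\operatorname{Scr}(C(S))$ or $\operatorname{Scr}(C(S'))$. Then*
$$\big\|C(S)^{-1/2}\big(C(S')-C(S)\big)C(S)^{-1/2}\big\|_F^2=O\big(q^2\tau(\tau+KG)\big).$$

*Proof.* Let $S_t=S+tD$ and $C_t=C(S_t)$ for $t\in[0,1]$. Fix $t$, work in an eigenbasis of $S_t$, and use the notation of Lemma A.3 for $S_t$. The matrix $\Delta=S_t^{-1/2}DS_t^{-1/2}$ is positive semidefinite with trace at most $\tau$, so $\Delta^2\preceq\tau\Delta$. Put
$$J_t=K\sum_{i\text{ high}}\pi_i\Delta_{ii}\le K\tau.$$
Lemma A.3 gives
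$$\sum_iy_i\Delta_{ii}\le\tau+2J_t,\qquad K\sum_i\pi_i\Delta_{ii}\le\tau+J_t,\qquad\sum_iy_i\le3K.$$

The derivative $\dot C_t$ has two parts. The first holds $Z$ fixed. Its $(i,j)$ entry is $D_{ij}$ times the divided difference of $s\mapsto s/N+s^q/Z$ at $s_i,s_j$. This divided difference lies between $0$ and $q(1+\max\{y_i,y_j\})/N$. After conjugation by $C_t^{-1/2}$, the squared Frobenius norm of this part is therefore at most
$$q^2\sum_{i,j}(1+y_i+y_j)\Delta_{ij}^2\le q^2\tau\sum_i(1+2y_i)\Delta_{ii}\le q^2\tau(3\tau+4J_t).$$

The second part is $-(\dot Z/Z)\operatorname{diag}(\pi_i)$, where $\dot Z/Z=q\sum_i\pi_i\Delta_{ii}\le q\tau$. Since $(\pi_i/c_i)^2=(y_i/(1+y_i))^2\le y_i$, its squared norm after conjugation is at most $3q^2\tau(\tau+J_t)$. Together,
$$\|C_t^{-1/2}\dot C_tC_t^{-1/2}\|_F^2\le14q^2\tau(\tau+J_t)\le\tfrac14. \tag{5}$$

It follows that $|\frac d{dt}\log x^\top C_tx|\le1/2$ for all $x\ne0$. So any two matrices $C_t$ are within a factor $2$ in the semidefinite order. Integrating (5) bounds the left side of the lemma by $56q^2\tau(\tau+\sup_tJ_t)$.

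It remains to compare $J_t$ with $G$. Let $C_*\in\{C_0,C_1\}$ be the matrix that defines $u$. For high $i$ we have $s_i\ge\|S\|/2$ and $\pi_i\le c_i$, so
$$J_t\le\frac{2K\langle D,C_t\rangle}{\|S\|}\le\frac{4K\langle D,C_*\rangle}{\|S\|}.$$
On the other hand, $\log(1+x)\ge x/2$ on $[0,1]$ and $\operatorname{Tr}C_*\le2$. By (1), $G\ge\langle D,C_*\rangle/(4\|S\|)$. Hence $J_t\le16KG$. □

We now prove privacy. Fix the oracle's coins for each batch. Compare a run on any input with the run in which the answer from one given batch is not inserted. It suffices to show that these runs are $(\varepsilon/2,\delta/4)$-indistinguishable in both directions. Indeed, two neighboring inputs share the second run, and $(1+e^{1/2})\delta/4\le\delta$.

Let the *transcript* consist of all values $\hat s$, $\hat t$ and $u$. It has at most $3T\le K$ entries. It determines the control flow, the projections and the weights $p_i$, and the output is a post-processing of it. Given a common transcript, both runs receive the same oracle answers.

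Let $S'$ be the pool with the distinguished answer and $S$ the pool without it. They agree until that answer arrives. By Lemma A.1, $S\preceq S'$ at all times, and the gap jumps once, by at most $\log(1+\tau)$, and otherwise never increases. Let $g_t\ge0$ be the drop in the gap caused by entry $t$, with $g_t=0$ for a measurement. On every transcript,
$$\sum_tg_t\le\tau. \tag{6}$$
Also $\operatorname{Tr}S'\le\rho d+m\le N$.

Put $\nu=2\varepsilon^{-1}\log(30/\delta)$. Our parameters satisfy $\nu q\tau\sqrt K=O(c_0)$, so this product is as small as we wish. Take expectations under either run. Let $\ell_t$ be the conditional log-likelihood ratio of entry $t$, of that run to the other, and let $\mathbb E_t$ denote expectation given the earlier entries.

For a measurement, the logarithm of the entry is Gaussian with variance $\alpha^2/(64\Lambda)$, and the two means differ by at most $\tau$. Hence $\mathbb E_te^{\nu\ell_t}\le e^{O(\nu^2q^2\tau^2)}$.

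For a release, let $G_t=\mathbb E_tg_t\le\tau$. The quantity $f$ of Lemma A.2 satisfies $f^2=O(q^2\tau(\tau+KG_t))$. This is Lemma C.1 in Phases 1 and 2, and in Phase 3 we simply have $f\le\tau$. In particular $\nu f=O(c_0)$. Since $g_t/\tau\in[0,1]$, we also have $\mathbb E_te^{-g_t/\tau}\le e^{-G_t/(2\tau)}$. Cauchy–Schwarz and Lemma A.2 give
$$\mathbb E_t\exp\Big(\nu\ell_t-\frac{g_t}{2\tau}\Big)\le\exp\Big(O(\nu^2q^2\tau^2)+\frac{G_t}\tau\Big(O(\nu^2q^2\tau^2K)-\frac14\Big)\Big)\le e^{O(\nu^2q^2\tau^2)}$$
for small $c_0$.

Multiplying these conditional bounds over at most $K$ entries and using (6),
$$\mathbb E\exp\Big(\nu\sum_t\ell_t\Big)\le\exp\big(\tfrac12+O(\nu^2q^2\tau^2K)\big)\le e^2.$$
By Markov's inequality, $\sum_t\ell_t>\varepsilon/2$ has probability at most $e^2\delta/30\le\delta/4$. This proves the required indistinguishability and completes the proof of Theorem 2.1. □

## D Proof of the Lower Bound

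Let $\Pi$ be a uniformly random projection of rank $d/4$, and set
$$\kappa=64L,\qquad a=8L\zeta^2\le\tfrac12,\qquad\Gamma=(I+\kappa\Pi)^{-1},\qquad\Sigma=I-a\Pi.$$
Both families are indexed by $\Pi$. Each batch is generated from an independent $z\sim\mathcal N(0,\Gamma)$. We have $\lambda_1(P\Sigma P)=1$ whenever $\operatorname{rank}P\ge d/2$, so an answer $v$ at such a $P$ is accurate if $\|\Pi v\|^2\le8/\kappa$. Since $\operatorname{loss}(U)=a\langle UU^\top,\Pi\rangle/k$, the assumed utility implies
$$\mathbb E\langle UU^\top,\Pi\rangle\le k/8. \tag{7}$$

*The family for (a).* Let $A=(1-a')I+a'zz^\top$ with $a'=a(1+\kappa)/\kappa$, so that $\mathbb EA=\Sigma$. The oracle returns the top eigenvector $\pm Pz/\|Pz\|$ of $PAP$.

Suppose $k\le d/(8\kappa)$ and $\operatorname{rank}P>d-k$. By chi-squared tail bounds, with probability at least $1-\beta$,
$$\|\Pi z\|^2\le\frac d{2\kappa},\qquad\|(I-P)z\|^2\le\frac d{2\kappa},\qquad\|z\|^2\ge\frac d2.$$
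Then $\|\Pi Pz\|^2\le2d/\kappa$ and $\|Pz\|^2\ge d/4$, so the answer is accurate.

*The family for (b).* Let $A$ be $\Sigma$ plus a skew-symmetric matrix that stores the coordinates of $z$ in $d$ fixed positions above the diagonal. Then $\mathbb EA=\Sigma$, and the oracle can read $\Pi$ and $z$ from $A$. If $\operatorname{rank}P<d/2$, it returns an exact top eigenvector. Otherwise it returns $x/\|x\|$, where
$$x=\Gamma_P\Gamma^{-1}z,\qquad\Gamma_P=(P\Gamma^{-1}P)^{+}. \tag{8}$$
Both $\operatorname{Cov}(x)$ and $\operatorname{Cov}(x,z)$ equal $\Gamma_P$. Hence $z-x$ is independent of $x$, and
$$\mathbb E[zz^\top-\Gamma\mid x]=xx^\top-\Gamma_P. \tag{9}$$

On $\operatorname{Im}P$ we have $\Gamma_P=(I+\kappa P\Pi P)^{-1}$. There $P\Pi P$ has at most $d/4$ nonzero eigenvalues and at least $d/4$ zero eigenvalues. With probability at least $1-\beta$, therefore, $\|\Pi x\|^2\le d/(2\kappa)$ and $\|x\|^2\ge d/8$, and the answer is accurate.

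In both settings, the algorithm can be simulated by choosing projections $P_j$ adaptively and observing the vectors $x_j$ of (8), with no other access to $\Pi$. For (a), take $P_j=I$, so that $x_j=z_j$. Pad with unused calls if the algorithm stops early. For each fixed $\Pi$, the map from $(z_1,\dots,z_m)$ to $U$ is $(\varepsilon,\delta)$-DP. Define
$$H=\Pi UU^\top(I-\Pi)+(I-\Pi)UU^\top\Pi,\qquad Y_j=\langle H,z_jz_j^\top-\Gamma\rangle.$$
Note that $\|H\|\le1$ and $\|H\|_F^2\le k$.

**Lemma D.1.** *Under (7), $\kappa\sum_j\mathbb EY_j\ge dk/4$.*

*Proof.* For $s<t$, let $\Omega_{st}=e_se_t^\top-e_te_s^\top$, and let $\partial_{st}$ be differentiation along conjugation of $\Pi$ by the rotations generated by $\Omega_{st}$. Then $\partial_{st}\Pi=[\Omega_{st},\Pi]$. The identities $\sum\Omega_{st}^2=-(d-1)I$ and $\sum\Omega_{st}\Pi\Omega_{st}=\Pi-(\operatorname{Tr}\Pi)I$ give
$$\sum_{s<t}\partial_{st}^2\Pi=-2d\,\Pi+\tfrac d2I.$$
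Let $F(\Pi)=\mathbb E[UU^\top\mid\Pi]$. The law of $\Pi$ is rotation invariant, so integration by parts and (7) yield
$$\sum_{s<t}\mathbb E\langle\partial_{st}F,\partial_{st}\Pi\rangle=2d\,\mathbb E\langle F,\Pi\rangle-\frac{dk}2\le-\frac{dk}4. \tag{10}$$

Given the algorithm's coins and the earlier observations, $x_j$ is Gaussian on $\operatorname{Im}P_j$ with precision $P_j(I+\kappa\Pi)P_j$. The eigenvalues of this precision lie in $[1,1+\kappa]$, so we may differentiate under the integral:
$$\partial_{st}F=-\frac\kappa2\sum_j\mathbb E\big[UU^\top\,\langle x_jx_j^\top-\Gamma_{P_j},\partial_{st}\Pi\rangle\ \big|\ \Pi\big].$$
For symmetric $B$ we have $\langle B,\partial_{st}\Pi\rangle=-2[\Pi,B]_{st}$. Consequently
$$\sum_{s<t}\langle UU^\top,\partial_{st}\Pi\rangle\langle B,\partial_{st}\Pi\rangle=2\big\langle[\Pi,UU^\top],[\Pi,B]\big\rangle=2\langle H,B\rangle.$$
So the left side of (10) equals $-\kappa\sum_j\mathbb E\langle H,x_jx_j^\top-\Gamma_{P_j}\rangle$.

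Condition on $\Pi$, the coins and all $z_i$ with $i\ne j$. Then $P_j$ is fixed and $U$ depends on $z_j$ only through $x_j$. By (9), the $j$-th expectation equals $\mathbb EY_j$. □

**Lemma D.2.** *For each $j$, $\mathbb EY_j\le12\varepsilon\sqrt k$.*

*Proof.* Define $Y_j'$ like $Y_j$, but compute $U$ after replacing $z_j$ by an independent copy. Given $\Pi$, the matrix $H$ is then independent of $z_j$. Hence $\mathbb EY_j'=0$ and $\mathbb EY_j'^2\le2\,\mathbb E\|H\|_F^2\le2k$.

Both variables are bounded in absolute value by $\|z_j\|^2+d$, whose second moment is at most $6d^2$. Put $\delta_t=\min\{\delta,6d^2/t^2\}$. Privacy and Markov's inequality give, for $t>0$,
$$\Pr[Y_j>t]\le e^\varepsilon\Pr[Y_j'>t]+\delta_t,\qquad\Pr[Y_j<-t]\ge e^{-\varepsilon}\Pr[Y_j'<-t]-\delta_t.$$
Integrating over $t$ and using $\delta\le\varepsilon^2/d^2$,
$$\mathbb EY_j\le\sinh(\varepsilon)\,\mathbb E|Y_j'|+4d\sqrt{6\delta}\le12\varepsilon\sqrt k.\qquad□$$

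Lemmas D.1 and D.2 give $m\ge d\sqrt k/(48\kappa\varepsilon)$. Since $\kappa=64L$, this proves both parts of Theorem 2.2. □
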